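# On Random Subspace Ensemble Induced Regularisation: Which Precision Matrix Does a Finite Ensemble Compute from Incoherent Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

A singular $d\times d$ covariance $M$ can be regularised by inverting many random $k\times k$ principal submatrices and averaging the results. Unlike Gaussian projections, these random subspaces are not rotation invariant. What does the average compute, and how many members does it need? We show that it approximates $(M+D)^{-1}$ in relative spectral norm, where the diagonal matrix $D$ gives every feature the same ridge leverage score. The matrix $M$ is deterministic. We assume that its leverage matrix has coherence below a small multiple of $\log^{-3}d$ and satisfies a margin condition. For fixed margin and $k\le d/3$, the required ensemble size is $\Theta(d\log d/(k\epsilon^2))$, for tolerances $\epsilon$ between an explicit bias term and $\log^{-2}d$. The main technical ingredient is a criterion for a random principal submatrix of a possibly indefinite matrix to be positive definite. It also gives the sharp MANOVA bounds on the extreme eigenvalues of random subsets of unit-norm tight frames, when the dimensions are proportional and the coherence is polynomially small.

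**Keywords:** Ensemble Learning, Random Subspace Method, Random Matrix Theory, Leverage Scores

## 1. Introduction

When features outnumber observations the sample covariance is singular, yet discriminant analysis and least squares both call for its inverse. One remedy is to invert it in many random low-dimensional subspaces and average (Marzetta et al., 2011; Durrant & Kabán, 2015). For Gaussian projections, Kabán (2017, 2020) gave conditions under which an ensemble of size linear in the dimension suffices. The first of these papers proposes going beyond Gaussian projections as future work.

We treat the simplest projection of all, which keeps a random subset of the features. This is the random subspace method of Ho (1998). It is far from the Gaussian case, because its output is equivariant under rescaling the features rather than under rotating them. Even the matrix that it approximates has to be identified.

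To be specific, let $M$ be a fixed positive semi-definite $d\times d$ matrix, $d\ge2$. For a set $S$ of features, let $R_S$ consist of the corresponding rows of the identity. Given independent random sets $S_1,\dots,S_m$, put

$$X_S=R_S^T(R_SMR_S^T)^{-1}R_S,\qquad \bar X=\frac1m\sum_{j=1}^mX_{S_j}.\tag{1}$$

For a positive diagonal matrix $D$, which we call a loading, define

$$\mathcal E=\big\|(M+D)^{1/2}\,\bar X\,(M+D)^{1/2}-I\big\|,\tag{2}$$

where $\|\cdot\|$ is the spectral norm. Thus $\mathcal E\le\epsilon$ means that $\bar X$ lies between $(1\pm\epsilon)(M+D)^{-1}$ in the semi-definite order. For which $D$ and which $m$ does this hold?

For uniformly random sets of size $k$, our answer is the loading that solves

$$[M(M+D)^{-1}]_{ii}=k/d,\qquad i=1,\dots,d.\tag{3}$$

Definition 2 introduces a coherence $\mu$ and a margin $\delta$. Suppose that $\delta$ is fixed, $k\le d/3$, $\sqrt{\log d/k}\lesssim\mu\ll\log^{-3}d$, and $m$ is at most polynomial in $d$. We prove that, with high probability,

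$$\mathcal E\lesssim\sqrt{\frac{d\log d}{km}}+\frac{d\log^3d}{km}+\mu\log d .$$

We also prove that the first term is necessary. No condition number enters. For incoherent unit-norm tight frames, $k$ may be any fixed fraction below one of the rank of $M$.

Earlier equivalences with ridge regularisation rely on a random data model or on freeness. LeJeune et al. (2020) treat feature subsampling with isotropic Gaussian data, and Patil & Du (2023) treat subsampling of random observations. LeJeune et al. (2024) and Patil & LeJeune (2024) obtain a scalar ridge for i.i.d. or asymptotically free sketches, in the limit and for fixed test matrices. In our setting a scalar ridge can be the wrong answer (Section 4).

The closest exact result is due to Mutný et al. (2020): $\mathrm E X_S$ is a ridge inverse when $S$ is drawn from a determinantal process built from $M$. Niu et al. (2025) find a leverage-dependent correction to inverses of subsampled Gram matrices, when the sample is well above the effective dimension. In (3) the sample size equals the effective dimension. Equation (3) is an instance of the coherent potential approximation of Soven (1967), and is related to freeness over the diagonal (Au et al., 2021).

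Most of the difficulty lies in showing that the inverses in (1) exist and stay bounded. The classical bounds for random submatrices of incoherent matrices need $k$ to be a small fraction of the rank (Tropp, 2008a,c). At larger sizes, the limiting eigenvalue distribution is known for many frames (Farrell, 2011; Anderson & Farrell, 2014; Magsino et al., 2021; Kunisky, 2023), but it does not rule out one very small eigenvalue. The sharp location of the extreme eigenvalues was conjectured by Tropp (2008b) for the Fourier matrix, and observed numerically for many frames by Haikin et al. (2017). Corollary 12 proves the corresponding asymptotic bounds. We are not aware of an earlier proof in this generality.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The integer $\ell\ge\log d$ sets the confidence level.

## 2. Technical ingredients

It is convenient to start with independent sampling, where feature $i$ belongs to $S$ with probability $p_i\in(0,1)$. Write

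$$q_i=1-p_i,\qquad s_i=p_iq_i,\qquad p_*=\min_ip_i .$$

We allow $M$ to be any Hermitian matrix with $M+D\succ0$, and define

$$K=I-D^{1/2}(M+D)^{-1}D^{1/2},\qquad H=K-\mathrm{diag}(p).\tag{4}$$

We call $K$ the leverage matrix. Its diagonal entries are the ridge leverage scores $[M(M+D)^{-1}]_{ii}$.

### 2.1. The loading and the regularity condition

**Lemma 1** *Let $M\succeq0$, and suppose $\sum_{i\in T}p_i<\operatorname{rank}(M_{TT})$ for every nonempty set $T$. Then exactly one loading $D$ satisfies $K_{ii}=p_i$ for all $i$.*

For features in general position and $p_i=k/d$, the hypothesis just says that $k<\operatorname{rank}M$.

**Definition 2 (Regularity)** *Let $\mu>0$ and $0<\delta\le1$. The triple $(M,D,p)$ is $(\mu,\delta)$-regular if, for all $i,j$,*

$$|H_{ij}|\le\mu\sqrt{s_is_j},\qquad\sum_j|H_{ij}|^2\le(1-\delta)s_i.\tag{5}$$

**Remark 3** The first condition includes $i=j$, so $D$ only has to match the leverage scores approximately. For the loading of Lemma 1, the second condition reads $(K-K^2)_{ii}\ge\delta s_i$. Since $0\preceq K\preceq I$, this always holds with $\delta=0$, and we are asking for some room to spare.

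### 2.2. Positive definiteness of a random principal submatrix

Replacing $M$ by $D^{-1/2}MD^{-1/2}$ and $D$ by $I$ changes neither $K$ nor $\mathcal E$. We therefore take $D=I$ in all constructions and proofs.

We reveal $S$ gradually. At each of $d\ell$ steps, draw an index $t$ uniformly from $\{1,\dots,d\}$. If $t$ is still undecided, accept it with probability $p_t$ and otherwise reject it. All indices get decided, except with probability at most $de^{-\ell}$.

Let $U$ be the undecided set and $P_U$ its coordinate projection. Restrict $M+P_U$ to the indices not yet rejected, invert it, and pad with zeros. Call the result $G$. It starts at $Q=(M+I)^{-1}$ and equals $X_S$ once $U$ is empty. For $i,j\in U$ set

$$A_{ij}=\frac{q_i\mathbf 1\{i=j\}-G_{ij}}{\sqrt{s_is_j}}.$$

A prime will denote the value after $t$ is decided. The Sherman–Morrison and Schur complement formulas give

$$G'=G+\frac{\theta_t}{s_t}Ge_te_t^*G,\qquad
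\theta_t=\begin{cases}q_t/(1+q_tA_{tt})&\text{if $t$ is accepted,}\\-p_t/(1-p_tA_{tt})&\text{if $t$ is rejected.}\end{cases}\tag{6}$$

Consequently

$$A'_{ij}=A_{ij}-\theta_tA_{it}A_{tj}\qquad(t\notin\{i,j\}).\tag{7}$$

We keep $A$ as a full Hermitian $d\times d$ matrix by applying (7) to decided indices too, and leaving $A_{ij}$ unchanged when $t\in\{i,j\}$. Let $H_n=(\sqrt{s_is_j}A_{ij})_{i,j\in U}$ after $n$ steps, so that $H_0=H$.

If $|A_{tt}|<1$ then $0<G_{tt}<1$, so either decision keeps the restricted matrix positive definite. Moreover, $\theta_t$ has mean zero when $A_{tt}=0$, which is the reason for equation (3). The task is therefore to keep the entries of $A$ small.

**Lemma 4 (Incoherence persists)** *Let $(M,D,p)$ be $(\mu,\delta)$-regular, let $L\ge\max(1,\|H\|)$, and suppose*

$$L\mu\ell^3\le c\,\delta^{19}.\tag{8}$$

*With probability at least $1-e^{-\ell}$, the process is well defined and satisfies $\max_{ij}|A_{ij}|\le C\delta^{-7}\mu\ell$ up to and including the first step with $\|H_n\|>L$, or up to step $d\ell$ if there is no such step.*

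Adding a bound on $\|H_n\|$ gives a criterion that also applies to indefinite matrices.

**Theorem 5** *Let $(M,D,p)$ be $(\mu,\delta)$-regular. Put $L=1$ if $M\succeq0$, and $L=(1+\|H\|)(4/\delta)^{C\sqrt\ell}$ otherwise. If (8) holds, then $M_{SS}\succ0$ with probability at least $1-2de^{-\ell}$.*

### 2.3. Tools from probability and random matrix theory

**Theorem 6 (Matrix Freedman inequality; Tropp, 2011)** *Let $N_n$ be a martingale of Hermitian matrices of order at most $d$, with $N_0=0$. Suppose its differences have norm at most $r$, and the sum of their conditional second moments has norm at most $v$. Then*

$$\Pr\{\max_n\|N_n\|\ge x\}\le2d\exp\Big(-\frac{x^2}{2v+2rx/3}\Big).$$

**Lemma 7 (Klein & Young, 2015)** *If $p,u\in(0,1/2]$ and $u^2mp\ge3$, then $\Pr\{\mathrm{Bin}(m,p)\le(1-u)mp\}\ge e^{-9u^2mp}$.*

## 3. Determining the ensemble size

### 3.1. Roadmap

Rare sets $S$ can make $X_S$ huge or undefined. Lemma 8 replaces a member by a bounded matrix, obtained by stopping the process of Section 2.2, and controls its mean and variance. Averaging then gives the upper bound. The lemma also determines the diagonal of a member, which reduces the lower bound to counting how often each feature is selected. All proofs not given in the text are in the Appendix.

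### 3.2. Reduction to a single member

**Lemma 8** *Let $M\succeq0$, let $(M,I,p)$ be $(\mu,\delta)$-regular, and assume (8) with $L=1$. There is a random positive semi-definite matrix $Y$ with*

$$\|Y\|\le\frac{C\ell^2}{\delta p_*},\qquad\|\mathrm EY-I\|\le\frac{C\mu\ell}{\delta^{8}},\qquad\|\mathrm E(Y-I)^2\|\le\frac C{\delta^2p_*}.\tag{9}$$

*With probability at least $1-2de^{-\ell}$, we have $M_{SS}\succ0$, $Y=Q^{-1/2}X_SQ^{-1/2}$, and*

$$\Big|\frac{p_i(X_S)_{ii}}{Q_{ii}}-1\Big|\le C\delta^{-7}\mu\ell\qquad\text{for all }i\in S.\tag{10}$$

### 3.3. Main result

**Theorem 9** *Let $M\succeq0$, and let $(M,D,p)$ be $(\mu,\delta)$-regular with $\mu\ell^3\le c\delta^{19}$. Draw $S_1,\dots,S_m$ by independent sampling with probabilities $p$. With probability at least $1-4mde^{-\ell}$, all the inverses in (1) exist and*

$$\mathcal E\le C\left(\sqrt{\frac{\ell}{\delta^2p_*m}}+\frac{\ell^3}{\delta p_*m}+\frac{\mu\ell}{\delta^8}\right).\tag{11}$$

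Under regularity, the theorem can be read in two directions. Uniform sampling produces the loading (3). Conversely, any chosen loading, such as $\lambda I$, is produced by sampling with its leverage scores, with no oversampling.

For subsets of fixed size we obtain the following.

**Corollary 10 (Required ensemble size)** *Let $M\succeq0$ and $k\le d/3$, and let $S_1,\dots,S_m$ be independent uniform subsets of size $k$. Suppose $(M,D,p)$ is $(\mu,\delta)$-regular for $p_i=k/d$, and*

$$\sqrt{\ell/k}\le\mu\le c\delta^{19}\ell^{-3},\qquad C\delta^{-8}\mu\ell\le\epsilon\le1/6 .$$

*Put $\beta=9mde^{-\ell}$.*

*(i) We have $\mathcal E\le\epsilon$ with probability at least $1-\beta$, provided that*

$$m\ge C\,\frac dk\Big(\frac{\ell}{\delta^2\epsilon^2}+\frac{\ell^3}{\delta\epsilon}\Big).$$

*(ii) We have $\mathcal E>\epsilon$ with probability at least $1-\beta-e^{-c\sqrt d}$, provided that*

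$$m\le c\,\frac{d\log d}{k\epsilon^2}.$$

For fixed $\delta$, $\ell\asymp\log d$ and $\epsilon\le\log^{-2}d$, the two bounds have the same order. For larger $\epsilon$ they differ by at most a factor of order $\log^2d$.

**Remark 11** The failure probability in Theorem 9 has to depend on $m$. Replace a singular $M$ by $M+\gamma I$ and let $\gamma\downarrow0$. Regularity persists with almost the same parameters, but $\mathrm EX_S\succeq(\prod_ip_i)(M+\gamma I)^{-1}$ diverges. So ensembles of polynomial size can be close to $(M+D)^{-1}$ while the infinite ensemble is arbitrarily far from it.

## 4. Analytical demonstration

**Tight frames.** Let $M=(d/\rho)P$, where $P$ is a rank $\rho$ orthogonal projection with constant diagonal. This is the Gram matrix of a unit-norm tight frame. For $k<\rho$, equation (3) is solved by

$$D=\Big(\frac dk-\frac d\rho\Big)I,\qquad K=\frac k\rho P .$$

Regularity holds with $\delta=1-k/\rho$ and $\mu=\max_{i\ne j}|M_{ij}|/(1-k/d)$.

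Now place two incoherent matrices of this kind, with different ratios $d/\rho>1$, on a block diagonal. All features have unit variance, but the two blocks receive different loadings. The ensemble then acts by two different scalars on the two null spaces. Hence no scalar ridge describes it, even on standardised features.

**Random eigenvectors.** Let $M=\Delta O\,\mathrm{diag}(\lambda_j)\,O^T\Delta$, with $O$ Haar orthogonal, $\lambda_j\ge0$, and $\Delta$ any positive diagonal matrix. Conditionally on the $\lambda_j$, this includes the sample covariance of independent Gaussian features with arbitrary variances.

Assume $C\ell\le k\le d/3$ and $k<\operatorname{rank}M$. Choose $\lambda$ so that the numbers $\pi_j=\lambda_j/(\lambda_j+\lambda)$ sum to $k$, and put $D=\lambda\Delta^2$. Then $K=O\,\mathrm{diag}(\pi_j)\,O^T$. Bernstein's inequality for weighted chi-squared sums, together with polarisation, gives regularity with probability at least $1-e^{-\ell}$. The parameters are

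$$\mu=C\sqrt{\ell/k},\qquad\delta=1-\frac1k\sum_j\pi_j^2-C\mu,$$

provided that this $\delta$ is positive.

**Incoherence cannot be dropped.** Let $M$ consist of $2\times2$ blocks with unit diagonal and off-diagonal entry $3/5$, and let $p_i=1/2$. Lemma 1 gives $D=\frac45I$, with $\delta=8/9$ but $\mu=2/3$. On the vector $(1,-1)$ of a block, $\mathrm EX_S=(I+M^{-1})/4$ has eigenvalue $7/8$, whereas $(M+D)^{-1}$ has eigenvalue $5/6$.

**The margin condition reaches the spectral edge.** Applying Theorem 5 to a shifted projection gives the following.

**Corollary 12** *Fix $0<p<\alpha<1$ and $\gamma>0$, and put $q=1-p$. Let $P$ run through a sequence of real or complex $d\times d$ orthogonal projections, with constant diagonal $\alpha_d\to\alpha$ and off-diagonal entries $O(d^{-\gamma})$. Keep each index independently with probability $p$. Then, for every $\epsilon>0$,*

$$\Pr\Big\{\lambda_{\min}(P_{SS})\ge\big(\sqrt{\alpha q}-\sqrt{p(1-\alpha)}\big)^2-\epsilon\Big\}\to1.\tag{12}$$

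**Proof** Fix a small $\delta>0$ and set

$$b=\sqrt{\frac{(1-\delta)pq}{\alpha_d(1-\alpha_d)}},\qquad K=pI+b(P-\alpha_dI).$$

The eigenvalues of $K$ are $k_0=p-b\alpha_d$ and $k_1=p+b(1-\alpha_d)$. For large $d$ we have $p<\alpha_d$, and hence $k_1<1$. Take $M=(I-K)^{-1}-I$ and $D=I$.

Then $\sum_j|H_{ij}|^2=b^2\alpha_d(1-\alpha_d)=(1-\delta)pq$, $\mu=O(d^{-\gamma})$ and $\|H\|\le b$. With $\ell=\lceil3\log d\rceil$ we have $L=d^{o(1)}$, so Theorem 5 gives $M_{SS}\succ0$ with probability tending to one.

Finally, $M$ is a positive multiple of $P-xI$, where

$$x=\frac{-k_0(1-k_1)}{k_1-k_0}=\alpha_dq+p(1-\alpha_d)-b\alpha_d(1-\alpha_d)-\frac{pq}b .$$

As $d\to\infty$ and then $\delta\to0$, this tends to the square in (12). ∎

That square is the lower edge of the MANOVA law. When $p<1-\alpha$, applying the corollary to $I-P$ gives the upper edge. So the corresponding extreme eigenvalue converges to its edge whenever the empirical distribution is known to converge to this law.

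For example, let $F$ be the unitary Fourier matrix and take $P=\frac12\begin{pmatrix}I&F\\F^*&I\end{pmatrix}$. Keep the rows and columns of $F$ independently with probability $p<1/2$. By (12), the resulting submatrix has norm at most $2\sqrt{p(1-p)}+o(1)$ in probability. Together with the limiting distribution of Farrell (2011), this gives the limit conjectured by Tropp (2008b).

## 5. Conclusions and future work

Under the incoherence and margin conditions (5), a finite random subspace ensemble approximates the inverse of the covariance plus a diagonal loading that equalises leverage scores. In the range of Corollary 10, for fixed margin and small tolerance, it needs $\Theta(d\log d/(k\epsilon^2))$ members.

We have not optimised the powers of $\delta$, and we do not know whether $\ell^3$ in (11) can be reduced to $\ell$. It would also be useful to allow small clusters of strongly correlated features, where the $2\times2$ example shows that the formula itself must change.

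## Appendix. Proofs

### A.1. Proof of Lemma 1

Put $\xi_i=-\log D_{ii}$. Expanding in principal minors,

$$\log\frac{\det(M+D)}{\det D}=\log\sum_S\det(M_{SS})\,e^{\sum_{i\in S}\xi_i}.$$

The derivative of the left side in $\xi_i$ is $K_{ii}$. The right side is the log-partition function of an exponential family, supported on the indicators of linearly independent feature sets.

By Edmonds (1970), the convex hull of this support is $\{x\ge0:\sum_{i\in T}x_i\le\operatorname{rank}M_{TT}\text{ for all }T\}$. By hypothesis, $p$ is an interior point. The gradient of the log-partition function of a finite family with full-dimensional support is a bijection onto the interior of the hull (Wainwright & Jordan, 2008, Chapter 3). ∎

### A.2. Proof of Lemma 4

**Parameters.** Set

$$\kappa=4/\delta,\qquad\zeta=2\kappa^5\mu,\qquad\Lambda=C_1\kappa^2\zeta\ell,\qquad\eta=\delta/(8\ell),$$

where $C_1$ is a large absolute constant. By choosing $c$ in (8) small after $C_1$, we can make each of

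$$\kappa L\Lambda\ell^2,\qquad\Lambda^2/\zeta,\qquad L\Lambda^2\zeta\ell/\mu^2\tag{13}$$

smaller than any prescribed absolute constant. Indeed, they are constant multiples of $\kappa^8L\mu\ell^3$, $\kappa^9\mu\ell^2$ and $\kappa^{19}L\mu\ell^3$.

Define deterministic sequences by

$$\bar y_0=1-\delta/2,\qquad\bar y_{n+1}=\bar y_n\Big(1-\frac{1-\bar y_n}d\Big),\qquad a_n=\bar y_n+2\eta\le1-\delta/4 .$$

Since $1-\bar y_{n+1}=(1-\bar y_n)(1+\bar y_n/d)$, we have

$$\prod_{n<d\ell}(1+a_n/d)\le(2/\delta)e^{2\eta\ell}\le\kappa.\tag{14}$$

For $b\ge0$ and $g\ge1$, the discrete Gronwall inequality therefore gives

$$w_n\le b+\frac gd\sum_{j<n}a_jw_j\ \text{ for all }n\quad\Longrightarrow\quad w_n\le b\kappa^g.\tag{15}$$

**Stopping.** For every $i\in\{1,\dots,d\}$ let

$$y_i=\sum_{j\in U}s_j|A_{ij}|^2,\qquad z_i=\sum_{j\in U}s_j|A_{ij}|^4 .$$

Let $\sigma$ be the first step at which one of

$$\max_{ij}|A_{ij}|\le\Lambda,\qquad\max_iy_i\le\bar y_n+\eta,\qquad\max_iz_i\le\zeta^2,\qquad\|H_n\|\le L\tag{16}$$

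fails, or $d\ell$ if none does. Initially $|A_{ij}|\le\mu$, $y_i\le1-\delta$ and $z_i\le\mu^2$. It suffices to show that, with probability at least $1-e^{-\ell}$, the first three bounds still hold at $\sigma$.

All estimates on increments below refer to a state before $\sigma$. Expectations involving $\theta_t$ are over the decision on $t$.

From (6), $\mathrm E\theta_t=-s_tA_{tt}/[(1+q_tA_{tt})(1-p_tA_{tt})]$. As $\Lambda\le1/4$, we obtain

$$|\theta_t|\le2,\qquad|\mathrm E\theta_t|\le2|A_{tt}|s_t,\qquad\mathrm E\theta_t^2\le(1+4\Lambda)s_t.\tag{17}$$

Also $(1+4\Lambda)y_i\le a_n\le1$ for every $i$, because $4\Lambda\le\eta$.

For a vector $f$ write $(\mathcal Tf)_t=\sum_{j\in U\setminus\{t\}}s_jA_{tj}f_j$. The off-diagonal part of $H_n$ has norm at most $2L$, so

$$\sum_{t\in U}s_t|(\mathcal Tf)_t|^2\le4L^2\sum_{j\in U}s_j|f_j|^2.\tag{18}$$

**Concentration.** Consider a stopped scalar or Hermitian process that changes by $J_t$ when $t$ is decided. Call $\sum_{t\in U}\mathrm EJ_t$ its *drift*; its conditional mean increment is the drift divided by $d$. Say that the process has *size* $r$ if

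$$\|J_t\|\le r,\qquad\Big\|\sum_{t\in U}\mathrm EJ_tJ_t^*\Big\|\le r^2 .$$

Its martingale part then has differences of norm at most $2r$ and total conditional variance at most $r^2\ell$. By Theorem 6, applied to real and imaginary parts for complex scalars, the martingale part stays below $Cr\ell$ except with probability $e^{-\ell}/(3d^2)$. We use at most $3d^2$ processes below, and work on the event where all these bounds hold.

**Step 1: the entries.** Let $\Lambda_n=\max_{ij}|A_{ij}|$ at step $n$. By (7), (17) and Cauchy–Schwarz, the drift of $A_{ij}$ has modulus at most $2a_n\Lambda_n$. Its increments are at most $2\Lambda^2\le2\zeta$, and

$$\sum_t\mathrm E\theta_t^2|A_{it}|^2|A_{tj}|^2\le2\sqrt{z_iz_j}\le2\zeta^2 .$$

So it has size $2\zeta$. By (15), $\Lambda_n\le\kappa^2(\mu+C\zeta\ell)\le\Lambda$ for $n\le\sigma$, once $C_1$ is large enough.

**Step 2: the second moments.** Put $f_j=\overline{A_{ij}}$. For $t\ne i$, the increment of $y_i$ is

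$$J_t=-s_t|A_{it}|^2-2\theta_t\operatorname{Re}\big(A_{it}(\mathcal Tf)_t\big)+\theta_t^2|A_{it}|^2\sum_{j\in U\setminus\{t\}}s_j|A_{tj}|^2.\tag{19}$$

For $t=i$ only the first term occurs. By (17) and (18), the three terms contribute at most $-y_i$, $8L\Lambda$ and $a_ny_i$ to the drift.

Cauchy–Schwarz gives $|(\mathcal Tf)_t|\le1$, so $|J_t|\le C\Lambda$. By (18), $\sum_t\mathrm EJ_t^2\le CL^2\Lambda^2$. Thus $y_i$ has size $CL\Lambda$.

With $\phi_n=1-(1-a_n)/d\in[0,1]$ and martingale differences $\xi_n$, we have

$$y_i(n+1)\le\phi_ny_i(n)+8L\Lambda/d+\xi_n .$$

When this is iterated, the weights on the $\xi_j$ are monotone and lie in $[0,1]$. Summation by parts bounds their weighted sum by twice the maximum modulus of the martingale. Hence

$$y_i(n)\le(1-\delta)\prod_{j<n}\phi_j+CL\Lambda\ell .$$

Since $\bar y_{j+1}/\bar y_j\ge1/2$, we have $\phi_j\le(\bar y_{j+1}/\bar y_j)(1+4\eta/d)$. The first term is therefore at most $(1-\delta)e^{\delta/2}\bar y_n/\bar y_0\le\bar y_n$. The second is at most $\eta$, by (13).

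**Step 3: the fourth moments.** Let $Z_n=\max_iz_i$, and now put $f_j=\overline{A_{ij}}|A_{ij}|^2$. We use

$$|u+v|^4\le|u|^4+4|u|^2\operatorname{Re}(\bar uv)+8|u|^2|v|^2+3|v|^4$$

and $3\theta_t^2|A_{it}|^2\le1$. For $t\neq i$, they bound the increment of $z_i$ above by

$$J_t=-4\theta_t\operatorname{Re}\big(A_{it}(\mathcal Tf)_t\big)+9\theta_t^2|A_{it}|^2Z_n .$$

For $t=i$, the increment is at most $J_i=0$.

Hölder's inequality gives $|(\mathcal Tf)_t|\le\zeta^2$, and (18) gives $\sum_ts_t|(\mathcal Tf)_t|^2\le4L^2\Lambda^2\zeta^2$. So the process with increments $J_t$ has drift at most $16L\Lambda^2\zeta+9a_nZ_n$. Moreover,

$$|J_t|\le C\Lambda\zeta^2,\qquad\sum_t\mathrm EJ_t^2\le C(L^2\Lambda^4\zeta^2+\zeta^6).$$

As $\zeta\le\Lambda$, its size is $CL\Lambda^2\zeta$. By (15) and (13), for $n\le\sigma$,

$$Z_n\le\kappa^9(\mu^2+CL\Lambda^2\zeta\ell)\le2\kappa^9\mu^2\le\zeta^2 .$$

The first three bounds in (16) therefore hold at $\sigma$. ∎

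### A.3. Proof of Theorem 5

If $M\succeq0$, the identity $G(M+P_U)G=G$ gives

$$GP_UG\preceq G.\tag{20}$$

Thus $0\preceq G_{UU}\preceq I$, and $\|H_n\|\le1$ throughout.

In general, let $w=2\lceil\sqrt\ell\rceil$, $B=\max(\|H\|,2w)$ and $\Phi_n=\operatorname{tr}H_n^w+dB^w$. Fix $n<\sigma$ and $t\in U$, and put $h=H_ne_t$ and $\tau=\theta_t/s_t$. Then $\|h\|^2=s_ty_t$, so

$$|\tau|\,\|h\|^2\le2,\qquad|\mathrm E\tau|\le2\Lambda,\qquad\mathrm E\tau^2\|h\|^2\le a_n .$$

The next matrix is a principal submatrix of $H_n-\tau hh^*$. Taking a principal submatrix does not increase the trace of an even power, so we expand $\operatorname{tr}(H_n-\tau hh^*)^w$.

A word with $j\ge1$ factors $hh^*$ has trace $\prod_{l=1}^jh^*H_n^{r_l}h$, where $\sum_lr_l=w-j$. By Hölder's inequality for the spectral measure of $h$, its modulus is at most $\|h\|^{2(j-1)}h^*|H_n|^{w-j}h$. Since $\sum_thh^*=H_n^2$, the drift of $\Phi_n$ is at most

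$$2w\Lambda\operatorname{tr}|H_n|^{w+1}+a_n\sum_{j=2}^w\binom wj2^{j-2}\operatorname{tr}|H_n|^{w-j+2}\le(2w\Lambda L+w^2a_n)\Phi_n .$$

Here we used $\operatorname{tr}|H_n|^{w-j+2}\le B^{2-j}\Phi_n$ and $B\ge2w$.

By (13) and (14), $\mathrm E\Phi_\sigma\le2d(eB\kappa^w)^w$. Markov's inequality then gives

$$\Pr\{\|H_\sigma\|>L\}\le2d\,(eB\kappa^w/L)^w\le e^{-\ell}$$

for the stated $L$.

In both cases, outside an event of probability $(d+2)e^{-\ell}\le2de^{-\ell}$, the bounds (16) hold to the end and every index is decided. Each step preserves positive definiteness, and the final restricted matrix is $M_{SS}$. ∎

### A.4. Proof of Lemma 8

Keep the notation of A.2, with $L=1$. For $t\in U$ put

$$x_t=s_t^{-1/2}Q^{-1/2}Ge_t,\qquad\hat G=Q^{-1/2}GQ^{-1/2},\qquad W=\sum_{t\in U}s_tx_tx_t^* .$$

By (20), $W\preceq\hat G$. By (6),

$$\hat G'=\hat G+\theta_tx_tx_t^*,\qquad x_i'=x_i-\theta_tA_{ti}x_t\quad(i\in U\setminus\{t\}).\tag{21}$$

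Freeze $x_i$ when $i$ is decided. Initially $\hat G=I$ and $\|x_i\|^2=Q_{ii}/s_i\le2/p_*$.

Set $\nu=4\kappa/p_*$ and $\Gamma=C_2\nu\ell^2$, where $C_2$ is large and is fixed before $c$. Let $\sigma'$ be the earlier of $\sigma$ and the first step with $\max_i\|x_i\|^2>\nu$ or $\|\hat G\|>\Gamma$. Define $Y=\hat G_{\sigma'}$. Then $Y\succeq0$ and $\|Y\|\le\Gamma+2\nu$, which is the first bound in (9).

**The process is rarely stopped early.** Before $\sigma'$, the drift of $\hat G$ lies between $\pm2\Lambda W$. Its increments have norm at most $2\nu$, and their second moments sum to at most $2\nu W$. So it has size $2\sqrt{\nu\Gamma}$.

The increment of $\|x_i\|^2$ is

$$-2\theta_t\operatorname{Re}(A_{ti}\,x_i^*x_t)+\theta_t^2|A_{ti}|^2\|x_t\|^2 .$$

We have $\sum_ts_t|x_i^*x_t|^2=x_i^*Wx_i\le\nu\Gamma$. Hence this process has drift at most $4\Lambda\sqrt{\nu\Gamma}+a_n\max_j\|x_j\|^2$, and size $C\Lambda\sqrt{\nu\Gamma}$.

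The concentration bound, (13) and (15) now show that, except with probability $e^{-\ell}$, for all $n\le\sigma'$,

$$\|\hat G\|\le1+2\Lambda\Gamma\ell+C\sqrt{\nu\Gamma}\,\ell\le\Gamma,$$

$$\max_i\|x_i\|^2\le\kappa\big(2/p_*+C\Lambda\sqrt{\nu\Gamma}\,\ell\big)\le\nu .$$

Combine this with A.2. With probability at least $1-2de^{-\ell}$, no bound ever fails and every index is decided. On that event $Y=Q^{-1/2}X_SQ^{-1/2}$.

**Mean and variance.** Fix a unit vector $v$. Put $f_i=v^*x_i$ and $\Psi=v^*Wv=\sum_{i\in U}s_i|f_i|^2$. By (21), the increment of $\Psi$ is

$$-s_t|f_t|^2-2\theta_t\operatorname{Re}\big(f_t(\mathcal T\bar f)_t\big)+\theta_t^2|f_t|^2\sum_{i\in U\setminus\{t\}}s_i|A_{ti}|^2 .$$

By (17) and (18), its drift is at most $(-1+8\Lambda+a_n)\Psi\le-\delta\Psi/8$. Initially $\Psi\le1$, and always $\Psi\ge0$. Telescoping expectations shows that

$$V=\frac1d\sum_{n<\sigma'}W_n\qquad\text{satisfies}\qquad\mathrm EV\preceq\frac8\delta I.\tag{22}$$

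Write $Y-I=N+E$, where $N$ is the martingale part and $E$ is the sum of the conditional mean increments. Then $-2\Lambda V\preceq E\preceq2\Lambda V$. So $\|\mathrm EY-I\|\le16\Lambda/\delta$, which is the second bound in (9).

Next, $\mathrm EN^2\preceq2\nu\,\mathrm EV$. We can also write $E=2\Lambda V^{1/2}\Xi V^{1/2}$ with $\Xi$ Hermitian and $\|\Xi\|\le1$. Therefore

$$E^2\preceq4\Lambda^2\|V\|V\preceq4\Lambda^2\Gamma\ell\,V\preceq\nu V .$$

Since $(Y-I)^2\preceq2N^2+2E^2$, the third bound in (9) follows from (22).

**The diagonal.** Work on the event where no bound fails. Suppose $i$ is accepted when $A_{ii}=u$, and put $g=1/(p_i(1+q_iu))$. Acceptance multiplies row $i$ of $G$ by $g$. Immediately afterwards,

$$G_{ii}=gq_i(1-p_iu),\qquad G_{ij}=-g\sqrt{s_is_j}\,A_{ij}\quad(j\in U).$$

By (6) and (7), the second identity persists. Each later increment of $G_{ii}$ is then $-g^2s_i$ times the increment of $A_{ii}$. Hence

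$$(X_S)_{ii}=gq_i(1-p_iu)+g^2s_i\big(u-A_{ii}^{\rm final}\big)=\frac{q_i}{p_i}\big(1+O(\Lambda)\big).$$

As $Q_{ii}=q_i(1+O(\mu))$, this proves (10). ∎

### A.5. Proof of Theorem 9

Take independent copies $Y_1,\dots,Y_m$ from Lemma 8. Except with probability $2mde^{-\ell}$, each equals $Q^{-1/2}X_{S_j}Q^{-1/2}$.

Apply Theorem 6 to the partial sums of $(Y_j-\mathrm EY)/m$. By (9), we may take $r=C\ell^2/(\delta p_*m)$ and $v=C/(\delta^2p_*m)$. The full sum has norm at most $C(\sqrt{v\ell}+r\ell)$, except with probability $2de^{-\ell}$. Adding $\|\mathrm EY-I\|$ gives (11). ∎

### A.6. Proof of Corollary 10

For each member, give the features independent uniform labels in $[0,1]$. Let $S$ hold the $k$ smallest labels, and let $S^\pm$ hold those below $p^\pm=(1\pm2\mu)k/d$. Since $k\mu^2\ge\ell$, Chernoff's bound gives $S^-\subseteq S\subseteq S^+$ except with probability $2e^{-\ell}$.

When $M_{SS}\succ0$, the quantity $v^*X_Sv$ is the maximum of $2\operatorname{Re}v^*y-y^*My$ over vectors $y$ supported in $S$. So the inclusions, together with $M_{S^+S^+}\succ0$, imply

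$$X_{S^-}\preceq X_S\preceq X_{S^+}.\tag{23}$$

Replacing $k/d$ by $p^\pm$ multiplies $s_i$ by $1+O(\mu)$ and changes $H_{ii}$ by at most $3\mu s_i$. Both new triples are therefore $(5\mu,\delta/2)$-regular. Applying Theorem 9 to both and using (23) proves (i).

For (ii), let $m_i$ count the sets $S_j^+$ that contain $i$. These counts are independent $\mathrm{Bin}(m,p^+)$ variables, and $p^+\le1/2$. Outside an event of probability $\beta$, (23) holds for every member and (10) holds for every $S_j^+$. Then $\mathcal E\le\epsilon$ implies

$$1-\epsilon\le\frac{\bar X_{ii}}{Q_{ii}}\le(1+\epsilon)\frac{m_i}{mp^+},$$

so that $m_i\ge(1-2\epsilon)mp^+$ for all $i$.

Each count violates this inequality with probability at least $\exp(-27-81\epsilon^2mp^+)$. If $mp^+\ge12$, this follows from Lemma 7 with $u=\max\{3\epsilon,\sqrt{3/(mp^+)}\}$. Otherwise it follows from $\Pr\{m_i=0\}\ge4^{-12}$.

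Under the hypothesis of (ii), this probability is at least $e^{-27}d^{-1/2}$. By independence, the probability that no count violates the inequality is at most $e^{-c\sqrt d}$. ∎
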